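# When Must Tracking Be Tailored to the Loss? A Sharp Threshold for Mixable Losses against Switching Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning under mixable losses against an oracle that uses $S$ estimations in $T$ rounds. With a fixed number $m$ of outcomes, known mixture schemes attain the optimal regret order $S\log(2T/S)$, but they are built from the loss. We determine when one forecaster that never sees the loss can do as well for all mixable losses at once. With two outcomes it always can, deterministically and on every sequence. With $m\ge3$ outcomes it can when $S=1$ or $S\ge T^{(m-1)/(m+1)}$. This exponent is sharp: at every polynomially smaller $S\ge2$, not knowing the loss costs a polynomial factor. In particular, a single switch raises the regret from $\Theta(\log T)$ to $\Omega(T^{1/8})$ with three outcomes, and to $\Omega(T^{1/2-1/(m-1)})$ in general. The last bound approaches the $O(\sqrt T)$ regret that we prove for exponential smoothing.

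## I. Introduction

We consider sequential forecasting in a changing environment when the forecasts serve many users. One user may compress the data, another may estimate under square loss, and a third may rebalance a portfolio. Each could run a tracking algorithm designed for their own loss. We ask when one stream of forecasts serves all of them equally well.

### A. Online Learning with an Unknown Loss

There are $m\ge2$ outcomes. In round $t=1,\dots,T$, the forecaster announces a probability vector $p_t$ with positive entries and then observes the outcome $x_t$. It observes nothing else.

A user with loss $l(\theta,x)$ responds to a forecast $p$ with an estimation $\theta(p)$ that minimizes $\sum_xp(x)l(\theta,x)$. We write $l_p(x)=l(\theta(p),x)$. For a proper loss, such as the log loss or the square loss, the response is the forecast itself.

### B. Types of Losses

Throughout, $\theta$ ranges over a compact set, $l(\cdot,x)$ is lower semicontinuous with values in $(-\infty,\infty]$, and some $\theta$ has finite loss on every outcome.

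**Definition 1** ([2])**.** The loss is $\alpha$-mixable if, for any estimations $\theta_i$ and probabilities $P_i$, some $\hat\theta=F(\{\theta_i,P_i\})$ satisfies
$$e^{-\alpha l(\hat\theta,x)}\ge\sum_iP_ie^{-\alpha l(\theta_i,x)}\quad\text{for every }x.$$

This class contains the exp-concave losses. Its members need not be bounded, convex or proper.

### C. Notion of Regret and Oracle

The switching oracle chooses times $0=T_1<\dots<T_{S+1}=T$ and estimations $\theta_1^*,\dots,\theta_S^*$ in hindsight. Its segments have lengths $t_s=T_{s+1}-T_s$. The regret is
$$R_{T,S}(l)=\sum_{t=1}^Tl_{p_t}(x_t)-\min_{\{T_s,\theta_s^*\}}\sum_{s=1}^S\sum_{t=T_s+1}^{T_{s+1}}l(\theta_s^*,x_t).$$
The case $S=1$ is the fixed oracle.

### D. Problem Definition and Literature Review

**Definition 2.** The minimax regret with an unknown loss is
$$V_m(T,S)=\inf_{\text{forecaster}}\ \sup_{\alpha,\,l}\ \sup_{x_1,\dots,x_T}\ \mathbb E\,[\alpha R_{T,S}(l)],$$
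where $l$ ranges over the $\alpha$-mixable losses. The forecaster knows $m,T,S$ and may randomize.

For a known loss, the optimal order is $S\log(2T/S)$ (Remark 1). This goes back to the coding of piecewise stationary sources [3]–[5], and its computational cost is studied in [6], [7]. Gokcesu and Gokcesu [1] give mixtures for general mixable losses. Their schemes need the loss values, the surrogate function $F$ and a base algorithm, and they remark that solvers for mixable losses are usually designed one loss at a time. Our question is whether this dependence is necessary.

Forecasting for an unknown user is called U-calibration [8]. Against a fixed oracle, one forecaster has logarithmic regret for all Lipschitz proper losses [9], with refinements in [10]–[12].

Against general experts, Chernov and Vovk [13] use defensive forecasting to obtain regret $\alpha^{-1}\log(MN)$ for $N$ experts and $M$ mixable proper losses. Their list of losses is finite. Liu, Luo and Ratliff [14] compete with a class of predictors under all mixable proper losses, at rates faster than $\sqrt T$. For binary outcomes, calibration gives $\tilde O(T^{1/3})$ swap regret for all smooth proper losses [15].

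We know of no earlier logarithmic switching bound for the whole mixable class, and of no earlier result that rules one out.

### E. Contributions and Organization

Let
$$S^*=T^{\frac{m-1}{m+1}},\qquad \gamma_m=\max\Big\{\frac18,\ \frac12-\frac1{m-1}\Big\}.$$
Logarithms are natural, and unspecified constants depend only on $m$. We prove the following.

| Regime | $V_m(T,S)$ |
|---|---|
| $m=2$, every $S$ | $\Theta(S\log(2T/S))$ |
| $m\ge3$, $S=1$ or $S\ge S^*$ | $\Theta(S\log(2T/S))$ |
| $m\ge3$, $2\le S<S^*$ | $\Omega\big(S\,(S^*/S)^{\gamma_m(m+1)/(m-1)}\big)$ |

*1) Section II:* We set up the mixture framework and the benchmark.

*2) Section III:* We analyze two averaging rules, with regret $O(\log T)$ for $S=1$ and $O(\sqrt{ST})$ in general.

*3) Section IV:* We give a brute force mixture that has optimal order for $S\ge S^*$.

*4) Section V:* We give a deterministic mixture for two outcomes that has optimal order for every $S$. This is the first main result.

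*5) Section VI:* We prove the lower bound for $m\ge3$. This is the second main result.

*6) Section VII:* We state what remains open.

## II. Preliminaries

The loss $\alpha l$ is $1$-mixable and has the same responses as $l$. All proofs therefore take $\alpha=1$.

### A. Algorithm Framework

As in [1], a mixture consists of a hyper-expert scheme and a weighting scheme. Since $F$ is unavailable, our hyper-experts bet against the forecast, as in defensive forecasting [13].

In round $t$, each active hyper-expert $i$ announces a gain function $g_{i,t}(p,x)$, which may depend on the past. The initial weights $\tilde P_{i,1}=\tau_1(i)$ sum to at most one. They evolve as
$$\tilde P_{j,t+1}=\sum_i\tilde P_{i,t}\,e^{g_{i,t}(p_t,x_t)}\,\tau_{t+1}(i,j),$$
where the transition weights are nonnegative and $\sum_j\tau_{t+1}(i,j)\le1$. Put
$$Z_t=\sum_i\tilde P_{i,t},\qquad Q_t(p,x)=\sum_i\tilde P_{i,t}e^{g_{i,t}(p,x)},\qquad Z_{T+1}=Q_T(p_T,x_T).$$
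Then $Z_1\le1$ and $Z_{t+1}\le Q_t(p_t,x_t)$. The forecaster chooses $p_t$ to keep this quantity small.

**Lemma 1.** Every path $I_1,\dots,I_T$ of hyper-experts satisfies
$$\sum_{t=1}^Tg_{I_t,t}(p_t,x_t)\le\log Z_{T+1}+W,\qquad W=-\log\Big(\tau_1(I_1)\prod_{t\ge2}\tau_t(I_{t-1},I_t)\Big).$$

*Proof.* Unrolling the recursion writes $Z_{T+1}$ as a sum of nonnegative terms, one per path. Keep only the term of the given path. ∎

### B. Important Definitions

**Definition 3.** The Bayes risk and the divergence of a loss are
$$L(q)=\min_\theta\sum_xq(x)l(\theta,x),\qquad D(q,p)=\sum_xq(x)l_p(x)-L(q).$$

The next lemma is standard [13], [16]. We include its short proof.

**Lemma 2.** For a $1$-mixable loss, a forecast $p$, any $\theta$ and any distribution $q$,
$$\sum_xp(x)e^{l_p(x)-l(\theta,x)}\le1,\qquad 0\le D(q,p)\le \mathrm{KL}(q\|p).$$

*Proof.* Let $f=l_p-l(\theta,\cdot)$. Mix $\theta(p)$ and $\theta$ with probabilities $1-\epsilon$ and $\epsilon$. Since $\theta(p)$ is optimal under $p$,
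$$\sum_xp(x)\log(1-\epsilon+\epsilon e^{f(x)})\le0.$$
Dividing by $\epsilon$ and letting $\epsilon\to0$ gives the first claim. Jensen's inequality then gives $\sum_xq(x)f(x)\le \mathrm{KL}(q\|p)$. Maximize over $\theta$. ∎

**Remark 1** (benchmark)**.** When the loss is known, the mixture of [1, Sec. IV] turns a base algorithm with regret $R_B(\cdot)$ into one with regret at most
$$\sum_s\big[R_B(t_s)+\alpha^{-1}\log(t_s(t_s+1))\big].$$
With Proposition 1 below as the base algorithm, this is $O(\alpha^{-1}S\log(2T/S))$.

The log loss shows that this order is necessary. The oracle has zero loss on binary sequences with at most $S$ runs, and there are at least $\max\{2^S,(T/S)^{S-1}\}$ of them. On one of them the forecaster loses at least the logarithm of that number. Randomization does not help, by convexity. For $S=1$ the bound $\Omega(\log T)$ is classical [17, Ch. 9]. Hence $V_m(T,S)=\Omega(S\log(2T/S))$.

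## III. A Direct Approach: A Constant Time Complexity Averaging Scheme

Start from the uniform $p_1$ and update
$$p_{t+1}=(1-\eta_t)p_t+\eta_te_{x_t},$$
where $e_x$ is the point mass at $x$.

### A. Design for the Fixed Oracle

The choice $\eta_t=1/(t+m)$ is Laplace's rule. The following bound is of the same kind as those in [9], [11], and we include it for completeness.

**Proposition 1.** Laplace's rule satisfies $\alpha R_{T,1}(l)\le2m\log(1+T/m)+m$ for every $\alpha$-mixable loss.

*Proof.* See Appendix A. ∎

### B. Design for the Switching Oracle

A constant step gives exponential smoothing, which is analyzed under the log loss in [18].

**Proposition 2.** With $1/\eta_t=1+\sqrt{mT/(5S)}$, every $\alpha$-mixable loss satisfies
$$\alpha R_{T,S}(l)\le5S+2\sqrt{5mST}.$$

*Proof.* See Appendix A. ∎

This is far above the benchmark. Section VI shows that its exponent cannot be improved uniformly in $m$.

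## IV. A Brute Force Approach: An Exponential Size Mixture Scheme

Here each hyper-expert guesses both the loss and the oracle. The construction combines the loss–expert pairs of [13], a nonuniform grid as in [15], and the minimax argument for calibration [19].

### A. Hyper-Expert Scheme

**Lemma 3.** For every integer $K\ge1$ there is a set $\mathcal G$ of $O(K^{m-1})$ distributions, with entries at least $(K+\sqrt m)^{-2}$, such that every distribution $q$ has some $z\in\mathcal G$ with
$$\sum_x\frac{q(x)^2}{z(x)}\le1+\epsilon_K,\qquad\epsilon_K=O(K^{-2}).$$
In particular, $\mathrm{KL}(q\|z)\le\epsilon_K$.

*Proof.* Let $k_x=\lfloor K\sqrt{q(x)}\rfloor+1$ and $z(x)=k_x^2/\|k\|^2$. Then $K\le\|k\|\le K+\sqrt m$, and this shell contains $O(K^{m-1})$ integer points. Also $\|\sqrt q-\sqrt z\|\le2\sqrt m/K$ and $\sqrt{q(x)/z(x)}\le1+\sqrt m$. Hence
$$\sum_x\frac{(q(x)-z(x))^2}{z(x)}\le(2+\sqrt m)^2\,\frac{4m}{K^2}.\qquad∎$$

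Fix $z_0\in\mathcal G$. By Lemma 2, the table $(l_z(x)-l_{z_0}(x))_{z\in\mathcal G,\,x}$ of a $1$-mixable loss has entries of absolute value at most $2\log(K+\sqrt m)$. Divide the space of tables into cubes of side $K^{-2}$, and select one $1$-mixable loss from each cube that contains the table of one. The resulting list $\mathcal L$ has $\log|\mathcal L|=O(K^{m-1}\log 2K)$.

A hyper-expert consists of a loss $l\in\mathcal L$ and a sequence $z_1^*,\dots,z_T^*\in\mathcal G$ with at most $S$ segments. Its gain is
$$g_t(p,x)=\tfrac12\big(l_p(x)-l_{z_t^*}(x)\big).$$
There are $M\le|\mathcal L|\,(eT|\mathcal G|/S)^S$ hyper-experts.

### B. Weighting Scheme

Each hyper-expert starts with weight $1/M$, and no weight moves between hyper-experts. The forecast is drawn from a distribution $\pi_t$ on $\mathcal G$ that minimizes $\max_x\mathbb E_{z\sim\pi_t}Q_t(z,x)$.

**Theorem 1.** Let $\bar S=\max\{S,S^*\}$ and $K=\lceil\sqrt{T/\bar S}\rceil$. On every sequence,
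$$\mathbb E\sup_{\alpha,\,l}\alpha R_{T,S}(l)=O\big(\bar S\log(2T/\bar S)\big).$$

*Proof.* Take any $q$ and its grid point $z$. The Cauchy–Schwarz inequality and Lemma 2 give, for every hyper-expert,
$$\sum_xq(x)e^{g_t(z,x)}\le\Big(\sum_x\frac{q(x)^2}{z(x)}\Big)^{1/2}\Big(\sum_xz(x)e^{2g_t(z,x)}\Big)^{1/2}\le e^{\epsilon_K/2}.$$
By the minimax theorem, $\mathbb E_{z\sim\pi_t}Q_t(z,x)\le e^{\epsilon_K/2}Z_t$ for every $x$. Thus $\mathbb E\log Z_{T+1}\le T\epsilon_K/2$.

Now take any $1$-mixable loss. On each segment, replace the oracle's estimation by the response to the grid point of the segment's empirical distribution. By Lemmas 2 and 3, this costs at most $T\epsilon_K$ in total. Replacing the loss by its representative in $\mathcal L$ costs at most $2T/K^2$. Lemma 1 therefore bounds the expected supremum by
$$2\log M+2T\epsilon_K+2T/K^2.$$
Finally, $T/K^2\le\bar S$, and $\bar S\ge S^*$ implies $K^{m-1}=O(\bar S)$. ∎

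The cost of guessing the loss is thus absorbed once $S\ge S^*$. For two outcomes and few switches, however, this bound is still of order $T^{1/3}\log T$.

## V. An Optimal Approach for Two Outcomes: A Polynomial Size Mixture Scheme

In this section the hyper-experts learn the worst loss online. They only have to guess their step sizes, and polynomially many guesses turn out to suffice.

Let the outcomes be $0$ and $1$, and let $\sigma(u)=1/(1+e^{-u})$. We identify a forecast with the number $a$ for which outcome $1$ has probability $\sigma(a)$. For a segment $I$, define
$$A_I^+(u)=\sum_{t\in I:\,a_t<u}(x_t-\sigma(u)),\qquad A_I^-(u)=\sum_{t\in I:\,a_t>u}(\sigma(u)-x_t),$$
and write $[y]_+=\max\{y,0\}$. The next lemma follows from Schervish's threshold representation [20], which also underlies [8], [21].

**Lemma 4.** For every $1$-mixable loss,
$$\sum_{t\in I}l_{p_t}(x_t)-\min_\theta\sum_{t\in I}l(\theta,x_t)\le\int_{\mathbb R}[A_I^+]_+\,du+\int_{\mathbb R}[A_I^-]_+\,du.$$

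*Proof.* See Appendix B. ∎

The reflection $(a,x)\mapsto(-a,1-x)$ exchanges the two integrals. We design hyper-experts for the first and use reflected copies for the second.

### A. Hyper-Expert Scheme

A hyper-expert holds a measurable function $w:\mathbb R\to[0,1]$ that vanishes for large $u$. Its gain is
$$g(a,x)=\frac13\int w(u)\,\xi(u;a,x)\,du,$$
where
$$\xi(u;a,x)=\mathbb 1_{u>a}\Big(x-\sigma(u)+\frac x2\,(1-\sigma(u))(1-e^{a-u})\Big).$$
The last term is a bonus that will pay for learning $w$. Even with it, the bet is not favorable when the forecast is correct.

**Lemma 5.** For every such $w$ and every $a$,
$$\sigma(a)e^{g(a,1)}+(1-\sigma(a))e^{g(a,0)}\le1.$$

*Proof.* Let $g_x(b)$ be the gain with the integral stopped at $b\ge a$, and let $f(b)$ be the corresponding left side. Then $f(a)=1$. With $\kappa=1-e^{a-b}$, for almost every $b$,
$$f'(b)=\frac{w(b)}3\Big[\sigma(a)(1-\sigma(b))\Big(1+\frac\kappa2\Big)e^{g_1(b)}-(1-\sigma(a))\sigma(b)e^{g_0(b)}\Big].$$
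The ratio of the first term in the bracket to the second is $e^{a-b}(1+\kappa/2)e^{g_1(b)-g_0(b)}$. We have $1+\kappa/2\le e^{(b-a)/2}$. Also $g_1(b)-g_0(b)\le(b-a)/2$, because $\xi(u;a,1)-\xi(u;a,0)\le3/2$. The ratio is at most one, so $f$ is nonincreasing. ∎

The right step size at $u$ depends on
$$H_I(u)=1+\sum_{t\in I:\,x_t=1}[1-e^{a_t-u}]_+ ,$$
which is known only in hindsight. However, $e^uH_I(u)$ is a convex function of $e^u$, and up to a constant factor there are few such functions.

**Lemma 6.** For every $n$ there is a set $\Phi_n$ of at most $2^{15}(n+1)^9$ positive functions on $[-\log(n+1),\log(n+1)]$ with the following property. Whatever the forecasts and outcomes on a segment $I$ of length $n$, some $\phi\in\Phi_n$ satisfies $H_I/4\le\phi\le H_I$ on that interval.

*Proof.* See Appendix C. ∎

We create one hyper-expert for each segment $I\subseteq\{1,\dots,T\}$ and each $\phi\in\Phi_n$, where $n=|I|$. It is active during $I$. With $\Lambda=\log(n+1)$, it keeps $w=1$ on $u<-\Lambda$ and $w=0$ on $u>\Lambda$. For $|u|\le\Lambda$, it starts from $w=0$ and runs projected gradient ascent [22]:
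$$w_{t+1}(u)=\operatorname{clip}_{[0,1]}\Big(w_t(u)+\frac{\xi(u;a_t,x_t)}{(1-\sigma(u))\phi(u)}\Big).$$

**Theorem 2.** For all forecasts and outcomes, and every segment $I$ of length $n$, one of the hyper-experts of $I$ satisfies
$$\int_{\mathbb R}[A_I^+]_+\,du\le3\sum_{t\in I}g_t(a_t,x_t)+28\log(n+1)+2.$$

*Proof.* See Appendix D. ∎

Each hyper-expert also has a reflected copy, which runs the same rule on $(-a_t,1-x_t)$.

### B. Weighting Scheme

We use the length-dependent weights of [1, Sec. IV]. A hyper-expert keeps its weight during its segment. When the segment ends, it passes the fraction
$$\tau=\frac1{n(n+1)|\Phi_n|}$$
to each hyper-expert of the same orientation that starts in the next round and has length $n$. The initial weights are $\tau/2$ in each orientation. These weights are valid because $\sum_n1/(n(n+1))=1$.

As in [13], the forecast $a_t$ is a solution of
$$Q_t(a,1)=Q_t(a,0).\tag{1}$$

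**Theorem 3.** Equation (1) always has a solution. The resulting deterministic forecaster uses neither $l$, $\alpha$ nor $S$. For every binary sequence, every $\alpha$-mixable loss and every $S\le T$,
$$\alpha R_{T,S}(l)\le122\,S\log\Big(1+\frac TS\Big)+71\,S.$$

*Proof.* Both sides of (1) are continuous in $a$, and Lemma 5 gives
$$\sigma(a)Q_t(a,1)+(1-\sigma(a))Q_t(a,0)\le Z_t.\tag{2}$$
Both orientations have positive weight in every round. As $a\to-\infty$, the unreflected gains $g(a,1)$ tend to infinity, since $w=1$ on $u<-\Lambda$. Meanwhile $Q_t(a,0)$ stays bounded by (2). The roles are reversed as $a\to\infty$, so a solution exists.

At a solution, (2) shows that both sides of (1) are at most $Z_t$. Hence $Z_{T+1}\le1$.

In each orientation, follow the oracle's segments $I_1,\dots,I_S$ with the hyper-experts given by Theorem 2. By Lemma 6, this path has
$$W\le\log2+\sum_s\big(11\log(t_s+1)+15\log2\big).$$
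By Lemma 1 its total gain is at most $W$. So, for either sign,
$$\sum_s\int[A_{I_s}^\pm]_+\,du\le3\log2+\sum_s\big(61\log(t_s+1)+45\log2+2\big).$$
Add the two bounds, apply Lemma 4, and use the concavity of the logarithm. ∎

With two outcomes, knowledge of the loss therefore improves the worst-case regret by at most a constant factor.

## VI. A Converse for Three or More Outcomes: A Polynomial Regret Adversary

Let $d=m-1\ge2$. We identify a distribution with its first $d$ entries, a point of $\mathbb R^d$. The bounds of this section also hold if forecasts may have zero entries.

### A. Loss Scheme

**Definition 4.** A *potential* is a convex function $G$ on $\mathbb R^d$ with $1$-Lipschitz gradient. Its loss, for $\theta$ in the simplex, is
$$l(\theta,x)=-G(\theta)-\nabla G(\theta)\cdot(e_x-\theta).$$

This loss is proper, bounded and Lipschitz. Its divergence is $D_G(q,p)=G(q)-G(p)-\nabla G(p)\cdot(q-p)$, which satisfies the standard inequalities
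$$\tfrac12\|\nabla G(q)-\nabla G(p)\|^2\le D_G(q,p)\le\tfrac12\|q-p\|^2.\tag{3}$$
The next lemma is a version of the curvature criterion of [23].

**Lemma 7.** The loss of every potential is $1$-mixable.

*Proof.* See Appendix E. ∎

We draw the outcomes independently from a fixed sequence of laws $q_t$. Points with the same gradient have the same tangent plane, and hence the same loss vector. So if $\nabla G(q_t)$ changes at most $S-1$ times, the oracle can match the loss of $q_t$ in every round, and
$$\mathbb E\,R_{T,S}(l)\ge\sum_t\mathbb E\,D_G(q_t,p_t).\tag{4}$$
The laws themselves may change far more often than their gradients.

### B. Observation Scheme for One Switch

**Definition 5.** Let $B$ be a closed ball of radius $\rho$ whose points give every outcome probability at least $1/(2m)$. A *trial* consists of a potential $G$ and laws $q_1,\dots,q_N\in B$ such that $\nabla G(q_t)$ changes at most once. Its *cost* for a forecaster is
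$$\sum_{t=1}^N\mathbb E\min\{D_G(q_t,p_t),\rho^2\}.$$

**Theorem 4.** If $N\rho^2$ exceeds a constant, then every forecaster has a trial of cost $\Omega((N\rho^2)^{\gamma_m})$.

*Proof.* See Appendix F. ∎

The proof sets two demands against each other. When the law leaves the convex hull of the earlier laws, the forecaster must follow it, since otherwise some user's oracle profits from one switch. But the forecaster must also stay inside the hull of all the laws, since another user is charged for every forecast outside it. On a line, the hull has two ends. In higher dimensions it can have many corners, and we make the forecaster pay a constant at each.

### C. Observation Scheme for Many Switches

We run separate trials in small disjoint balls. One loss can serve all of them.

**Lemma 8.** Let $B_i$ be finitely many balls of radius $\rho$ with centers more than $6\rho$ apart, and let $G_i$ be potentials. There are a constant $c>0$ and a potential $G$ such that $G-cG_i$ is affine on $B_i$, and
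$$D_G(q,p)\ge c\min\{D_{G_i}(q,p),\rho^2\}\quad\text{for all }q\in B_i\text{ and all }p.$$

*Proof.* See Appendix G. ∎

**Theorem 5.** For $m\ge3$ and $2\le S\le T$,
$$V_m(T,S)=\Omega\Big(S\,\big(T/S^{\frac{m+1}{m-1}}\big)^{\gamma_m}\Big).$$

*Proof.* For $\rho$ a small constant multiple of $S^{-1/d}$, we can place $S'=\lfloor S/2\rfloor$ balls that satisfy Definition 5 and Lemma 8. Give each ball $N=\lfloor T/S'\rfloor$ consecutive rounds, and repeat the last law in any remaining rounds. Then $N\rho^2=\Theta(T/S^{(m+1)/(m-1)})$. If this is below the constant of Theorem 4, the claim follows from Remark 1.

Otherwise choose the trials in order. Once the earlier laws are fixed, the earlier outcomes can be regarded as internal randomness of the forecaster. Theorem 4 then supplies a trial in the next ball.

Join the potentials by Lemma 8. This does not alter the forecasts, because the forecaster never sees the loss. The sequence $\nabla G(q_t)$ has at most $2S'\le S$ segments, so (4) gives expected regret $\Omega(S(N\rho^2)^{\gamma_m})$. Some fixed outcome sequence attains at least this expectation. ∎

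**Corollary 1.** Let $m\ge3$.

1. If $S=1$ or $S\ge S^*$, then $V_m(T,S)=\Theta(S\log(2T/S))$.
2. For every $\epsilon>0$ and all large $T$, if $2\le S\le S^*T^{-\epsilon}$, then $V_m(T,S)\ge T^{\epsilon/8}\,S\log(2T/S)$.
3. For one switch, $V_m(T,2)=\Omega(T^{\gamma_m})$ and $V_m(T,2)=O(\sqrt T)$.

*Proof.* Item 1 combines Remark 1, Proposition 1 and Theorem 1. Items 2 and 3 follow from Theorem 5 and Proposition 2. ∎

## VII. Conclusion

Against a fixed oracle, one forecaster attains the optimal order for the whole mixable class. Against a switching oracle, the same holds for two outcomes. With three or more outcomes it fails at the first switch, and the exponent of $S$ at which it returns is exactly $(m-1)/(m+1)$.

Three questions remain. We have not determined the exact order of $V_m(T,S)$ below the threshold. The forecaster of Theorem 1 is randomized, and we do not know whether it must be. Finally, the binary mixture has $O(T^{11})$ hyper-experts, each holding a function of one variable, so a practical version is still needed.

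## Appendix A: Proof of Propositions 1 and 2

Let
$$r_t(x)=\log\frac{p_{t+1}(x)}{(1-\eta_t)p_t(x)}.$$
This is nonnegative and vanishes for $x\ne x_t$. Bounding KL by its symmetrization gives
$$\mathrm{KL}(p_{t+1}\|p_t)\le\sum_x(p_{t+1}(x)-p_t(x))\,r_t(x)\le\eta_tr_t(x_t).$$
Definition 3 gives $\eta_tl_{p_t}(x_t)=L(p_{t+1})-(1-\eta_t)L(p_t)+D(p_{t+1},p_t)$. By Lemma 2,
$$l_{p_t}(x_t)\le\frac{L(p_{t+1})-(1-\eta_t)L(p_t)}{\eta_t}+r_t(x_t).\tag{5}$$

Mixing estimations $\theta_s$ with probabilities $\omega_s$ gives $l(\hat\theta,x)\le l(\theta_s,x)+\log(1/\omega_s)$. Hence, for any distributions $\mu_s$,
$$L\Big(\sum_s\omega_s\mu_s\Big)\le\sum_s\omega_s\sum_x\mu_s(x)l(\theta_s,x)+\operatorname{Ent}(\omega),\tag{6}$$
where $\operatorname{Ent}$ is the Shannon entropy.

*Proposition 1.* Let $n_x$ be the number of occurrences of $x$. Summing (5) gives
$$\sum_tl_{p_t}(x_t)\le(T+m)L(p_{T+1})-mL(p_1)+\sum_x\log(1+n_x).$$
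The last sum is at most $m\log(1+T/m)$. The vector $p_{T+1}$ mixes $p_1$ and the empirical distribution in the ratio $m:T$. By (6), the first two terms total at most the oracle's loss plus $m\log(1+T/m)+T\log(1+m/T)$. The final term here is at most $m$.

*Proposition 2.* Write $\eta_t=\eta$. Let $c_t=1$ for $t\le T$ and $c_{T+1}=1/\eta$. Summing (5) gives
$$\sum_tl_{p_t}(x_t)\le\sum_{t=1}^{T+1}c_tL(p_t)-\frac{L(p_1)}\eta+\sum_tr_t(x_t).$$
The last sum telescopes in each coordinate:
$$\sum_tr_t(x_t)=\sum_x\log(mp_{T+1}(x))+mT\log\frac1{1-\eta}\le\frac{mT\eta}{1-\eta}.$$

Next, $p_t=(1-\eta)^{t-1}p_1+\sum_{j<t}\eta(1-\eta)^{t-1-j}e_{x_j}$. Regard these coefficients as the law of a random index $j$, with $j=0$ standing for $p_1$. Group the indices by the oracle's segments, keeping $0$ as a separate group, and let $\omega_t$ be the law of the group. Apply (6) with the estimations $\theta(p_1),\theta_1^*,\dots,\theta_S^*$. In $\sum_tc_tp_t$, each $e_{x_j}$ has total coefficient $1$, and $p_1$ has total coefficient $1/\eta$. Thus
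$$R_{T,S}\le\sum_{t=1}^{T+1}c_t\operatorname{Ent}(\omega_t)+\frac{mT\eta}{1-\eta}.$$

The group is determined by the $S$ events $\{j\le T_s\}$. Such an event is certain for $t\le T_s$, and otherwise has probability $(1-\eta)^{t-1-T_s}$. An event of probability $y$ has entropy at most $y\log(e/y)\le2\sqrt y$. The terms with $t\le T$ therefore total at most $2S/(1-\sqrt{1-\eta})\le4S/\eta$. The last term is at most $\log(S+1)/\eta\le S/\eta$.

Hence $R_{T,S}\le5S/\eta+mT\eta/(1-\eta)$. Substitute the value of $\eta$. ∎

## Appendix B: Proof of Lemma 4

Identify a distribution with its probability of $1$, and let $\psi(p)=l_p(0)-l_p(1)$. For $p=\sigma(a)$ and $q=\sigma(b)$,
$$D(q,p)+D(p,q)=(q-p)(\psi(q)-\psi(p)),\qquad \mathrm{KL}(q\|p)+\mathrm{KL}(p\|q)=(q-p)(b-a).$$
By Lemma 2, $\psi\circ\sigma$ is nondecreasing and $1$-Lipschitz. Let $w\in[0,1]$ be its derivative, defined almost everywhere.

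The concave function $L$ has the continuous supergradient $-\psi$, so $L'=-\psi$. Differentiating $l_p(x)=L(p)-(x-p)\psi(p)$ along $p=\sigma(u)$ gives
$$l_{\sigma(a)}(x)-l_{\sigma(b)}(x)=\int_a^bw(u)(x-\sigma(u))\,du.$$
Summing over $I$,
$$\sum_{t\in I}\big(l_{p_t}(x_t)-l_{\sigma(b)}(x_t)\big)=\int_{-\infty}^bwA_I^+\,du+\int_b^\infty wA_I^-\,du,$$
which is at most the claimed bound.

Let $\sigma(b)$ tend to the empirical frequency $\bar x$ of $I$. Since $D(\bar x,\sigma(b))\le \mathrm{KL}(\bar x\|\sigma(b))\to0$, the comparator's loss tends to the minimum over $\theta$. ∎

## Appendix C: Proof of Lemma 6

Let $N=n+1$ and $b=\lceil\log_2N\rceil$. For $o\ge0$ define
$$f(o)=o+\sum_{t\in I:\,x_t=1}[o-e^{a_t}]_+ ,$$
so that $f(e^u)=e^uH_I(u)$. The function $f$ is convex, vanishes at $0$, and has slopes in $[1,N]$.

*Construction.* Let $o_j=f^{-1}(2^j)\in[2^j/N,2^j]$. Consider the $J=3b+3$ indices $-b-1\le j\le2b+1$. By convexity, the integers
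$$k_j=\Big\lceil\log_2\frac{2^j}{o_{j+1}-o_j}\Big\rceil\in\{0,\dots,b\}$$
are nondecreasing. Put $h_j=2^{j-k_j}$, so that $h_j\le o_{j+1}-o_j<2h_j$.

Let $y_j$ be the least multiple of $h_j$ that is at least $o_j$. Then $o_j\le y_j<o_{j+1}$. In particular, the first $y_j$ is below $1/N$ and the last is above $N$. Define
$$\phi(u)=2^je^{-u}\quad\text{when }y_j\le e^u<y_{j+1}.$$
On this range $2^j\le f(e^u)<2^{j+2}$, so $H_I/4\le\phi\le H_I$.

*Counting.* Let $\Phi_n$ be the set of all functions that can arise in this way. There are at most $2^{J+b}$ nondecreasing sequences $(k_j)$. Fix one.

The first $y_j$ is a positive multiple of $h_j\ge2^{-2b-1}$ and is below $2^{-b}$, so it has at most $2^{b+1}$ values. Given $y_j$, the next point is a multiple of $h_{j+1}$ in the interval $(y_j,\,y_j+2h_j+h_{j+1})$. Since $2h_j/h_{j+1}=2^{k_{j+1}-k_j}$, it has at most $2^{k_{j+1}-k_j+1}$ values. The product of these last bounds telescopes to at most $2^{b+J-1}$. Therefore
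$$|\Phi_n|\le2^{2J+3b}=2^{9b+6}\le2^{15}N^9.\qquad∎$$

## Appendix D: Proof of Theorem 2

Take $\phi$ from Lemma 6. Fix $u$ with $|u|\le\Lambda$, and abbreviate $\sigma=\sigma(u)$, $\xi_t=\xi(u;a_t,x_t)$, $A=A_I^+(u)$, $H=H_I(u)$ and $\beta=(1-\sigma)\phi(u)$.

For $w^*\in\{0,1\}$, the projection inequality gives
$$\xi_t(w^*-w_{t+1})\le\beta(w_{t+1}-w_t)(w^*-w_{t+1})\le\frac\beta2\big[(w^*-w_t)^2-(w^*-w_{t+1})^2\big].$$
Since $w$ starts at $0$, summing gives $\sum_tw_{t+1}\xi_t\ge w^*(\sum_t\xi_t-\beta/2)$. Now $\sum_t\xi_t=A+(1-\sigma)(H-1)/2$ and $\beta\le(1-\sigma)H$. Hence
$$\sum_tw_{t+1}\xi_t\ge[A]_+-\tfrac12.\tag{7}$$

Let $n_1$ count the rounds of $I$ with $x_t=1$ and $a_t<u$. Only these rounds increase $w$, so its total upward movement $U$ satisfies
$$U\le\frac{3n_1}{2\phi}\le\frac{6n_1}H.$$
The total downward movement is at most $U$, because $w$ starts at $0$. Also $-\sigma\le\xi_t\le\frac32(1-\sigma)$, and $H+H'=1+n_1$ for almost every $u$. Therefore
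$$\sum_t(w_{t+1}-w_t)\xi_t\le\tfrac32U\le9\Big(1+\frac{H'}H\Big).\tag{8}$$

Subtract (8) from (7) and integrate over $[-\Lambda,\Lambda]$. Since $1\le H\le n+1$, the error terms total at most $\Lambda+18\Lambda+9\Lambda=28\Lambda$.

For $u<-\Lambda$ we have $w=1$ and $\sum_t\xi_t\ge A\ge[A]_+-n\sigma(u)$. For $u>\Lambda$ we have $w=0$ and $[A]_+\le n(1-\sigma(u))$. Each of these two errors integrates to at most $ne^{-\Lambda}\le1$. ∎

## Appendix E: Proof of Lemma 7

By (3) and Pinsker's inequality, $D_G(r,q)\le \mathrm{KL}(r\|q)$. The Gibbs variational formula gives, for all $q$ and $\theta$,
$$\log\sum_xq(x)e^{l(q,x)-l(\theta,x)}=\max_r\big[D_G(r,q)-D_G(r,\theta)-\mathrm{KL}(r\|q)\big]\le0.$$
Given $\{\theta_i,P_i\}$, let $M(x)=-\log\sum_iP_ie^{-l(\theta_i,x)}$. Averaging over $i$ gives $\sum_xq(x)e^{l(q,x)-M(x)}\le1$. By Jensen's inequality,
$$f(q):=-G(q)-\sum_xq(x)M(x)\le0\quad\text{for every }q.$$
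Let $\hat\theta$ maximize $f$ on the simplex. The derivative of $f$ at $\hat\theta$ toward $e_x$ is nonpositive, which reads $l(\hat\theta,x)-M(x)\le f(\hat\theta)\le0$. ∎

## Appendix F: Proof of Theorem 4

### 1) Common Setup

Translate and rescale so that $B$ is the unit ball. If $G$ is a potential in the new coordinates, then $\rho^2G$ is one in the old. The cost becomes $\rho^2\sum_t\mathbb E\min\{D_G(q_t,p_t),1\}$.

Each design below has a large integer $k$ and parameters $\epsilon\le1$ and $\delta\le\epsilon/\sqrt k$. Time is divided into blocks of
$$n=\Big\lfloor\frac1{100m^2\rho^2\delta^2}\Big\rfloor$$
rounds. The law is constant on a block, and we call it the block's *site*. The last site is repeated up to round $N$. For large $k$, the number $\nu=n\rho^2\delta^2$ is at least $1/(200m^2)$.

Assume that every trial costs at most $k\nu/1280$. We derive a contradiction from three facts.

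**Fact 1.** Moving the site of one block by $\delta$ within $B$ changes the law of the outcomes, up to the end of that block, by at most $1/10$ in total variation.

Indeed, the KL divergence per round is at most the chi-squared divergence, which is at most $2m^2\rho^2\delta^2$. The total is at most $1/50$, and Pinsker's inequality applies.

**Fact 2.** Let $f$ be affine with unit gradient, zero at the site of a block, and at least $\epsilon$ at all earlier sites. Then the expected number of rounds in that block with $f(p_t)\ge\epsilon/4$ is at most $n/10$.

To see this, make that block the last one, which does not affect the forecasts in it. Take $G=\frac12[\epsilon/4-f]_+^2$. Its gradient changes at most once along the sites. By (3), each counted round has $D_G\ge\epsilon^2/32\ge k\delta^2/32$. More than $n/10$ such rounds would cost more than $k\nu/320$.

**Fact 3.** Let $\mathcal K$ be a closed convex set that contains all the sites. Then the expected number of rounds with $\operatorname{dist}(p_t,\mathcal K)\ge\delta/8$ is at most $kn/10$.

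Here take $G=\frac12\operatorname{dist}(\cdot,\mathcal K)^2$. This is a potential whose gradient has norm $\operatorname{dist}(\cdot,\mathcal K)$ and so vanishes at every site. By (3), each counted round has $D_G\ge\delta^2/128$.

### 2) Planar Design

We use two coordinates $(v,h)$. The other coordinates of the sites are zero, and the potentials ignore them. Set
$$\epsilon=\frac1{2k^2},\qquad\delta=\frac\epsilon k,\qquad v_{g,i}=((g-1)k+i)\epsilon.$$
There are $k$ groups of $k$ blocks, indexed by $(g,i)$ in lexicographic order. The sites walk along a concave polygon that turns once in each group, at a hidden block.

Formally, draw $J_1,\dots,J_k$ independently and uniformly from $\{1,\dots,k\}$. Define the lines
$$\lambda_1=0,\qquad\lambda_{g+1}(v)=\lambda_g(v)-\frac{v-v_{g,J_g-1}}k.$$
Site $(g,i)$ has abscissa $v_{g,i}$. It lies on $\lambda_g$ if $i<J_g$ and on $\lambda_{g+1}$ otherwise. The slopes decrease within $[-1,0]$ and the turning points increase. So all sites lie on the graph of $\min_g\lambda_g$, inside $[0,\frac12]\times[-\frac12,0]$. Site $(g,J_g)$ is exactly $\delta$ below $\lambda_g$.

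Fix $g$ and $J_1,\dots,J_{g-1}$. Call a round of block $(g,i)$ *exposed* if its forecast $(v,h)$ satisfies
$$v>v_{g,i}-\epsilon/4\qquad\text{and}\qquad h>\lambda_g(v)-\delta/4.$$

*Without a turn, most rounds are exposed.* Consider the sequence that keeps all sites of group $g$ on $\lambda_g$ and ends with that group. By Fact 2 with $f=v_{g,i}-v$, the first condition fails in at most $kn/10$ rounds of the group in expectation.

For the second condition, let $r=\delta/8$ and define
$$Y(v,h)=\tfrac12\big(v-v_{g,0},\ h-\lambda_g(v)\big),\qquad \mathcal C=\{\theta\in\mathbb R^2:|\theta_2|\le\theta_1\le r\}.$$
The convex function $\Psi(y)=\max_{\theta\in\mathcal C}(\theta\cdot y-\|\theta\|^2/2)$ has gradient $\Pi(y)$, the projection of $y$ onto $\mathcal C$. The affine map $Y$ is $1$-Lipschitz, so $G=\Psi\circ Y$ is a potential. We evaluate $\Pi(Y)$ in three cases.

- At a site of an earlier group, the slope bounds give $|h-\lambda_g(v)|\le v_{g,0}-v$. Thus $Y_1+|Y_2|\le0$ and $\Pi(Y)=0$.
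- At a site of group $g$, we have $Y_1\ge r$ and $Y_2=0$. Thus $\Pi(Y)=(r,0)$.
- At a forecast that meets the first condition but not the second, we have $Y_1\ge r$ and $Y_2\le-r$. Thus $\Pi(Y)=(r,-r)$.

The first two cases show that this is a trial. By (3) applied to $\Psi$, each round of the third kind has $D_G\ge r^2/2=\delta^2/128$. There are therefore at most $kn/10$ such rounds in expectation. So the expected number of exposed rounds in the group is at least $8kn/10$.

*The forecaster overshoots the turn.* When $J_g=i$, the actual sites agree with this straight sequence before block $(g,i)$ and differ by $\delta$ in that block. Apply Fact 1 and average over $i$. The expected number of exposed rounds in block $(g,J_g)$ is at least $7n/10$. In each of them,
$$h-\lambda_{g+1}(v)>-\frac\delta4+\frac{3\epsilon}{4k}=\frac\delta2.$$
The forecast is then at distance at least $\delta/(2\sqrt2)$ from the convex set $\mathcal K=\{h\le\min_g\lambda_g(v)\}$, which contains all the sites.

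Summing over $g$ gives at least $7kn/10$ such rounds on average over $J_1,\dots,J_k$. This contradicts Fact 3 for some value of these indices.

The design uses $k^2n\le k^8/\rho^2$ rounds. We may take $k=\lfloor(N\rho^2)^{1/8}\rfloor$, so some trial costs $\Omega((N\rho^2)^{1/8})$.

### 3) Spherical Design

Let $d\ge3$, and write points as $(v,h)\in\mathbb R^{d-1}\times\mathbb R$. Choose $v_1,\dots,v_k$ on the sphere of radius $1/2$ in $\mathbb R^{d-1}$ with pairwise squared distances at least $\epsilon=\Theta(k^{-2/(d-2)})$. Set $\delta=\epsilon/\sqrt k$. Block $j$ has site $(v_j,h_j)$, where the heights $h_j$ are independent and uniform on $\{0,\delta\}$.

The function $f_j(v)=\frac12-2v_j\cdot v$ has unit gradient, and $f_j(v_i)=\|v_i-v_j\|^2$. By Fact 2, the forecast has $f_j\ge\epsilon/4$ in at most $n/10$ rounds of block $j$ in expectation.

Every real number is at distance at least $\delta/2$ from $0$ or from $\delta$. By Fact 1, each forecast in block $j$ therefore has $|h-h_j|\ge\delta/2$ with probability at least $9/20$.

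The convex set
$$\mathcal K=\big\{(v,h):\ |h-h_j|\le(\delta/\epsilon)f_j(v)\ \text{ for all }j\big\}$$
contains all the sites. A forecast with $f_j<\epsilon/4$ and $|h-h_j|\ge\delta/2$ violates the $j$th constraint by at least $\delta/4$. The constraint function is $2$-Lipschitz, so the forecast is at distance at least $\delta/8$ from $\mathcal K$. On average over the heights there are at least $7kn/20$ such rounds, which contradicts Fact 3.

The design uses $kn=O(k^{2d/(d-2)}/\rho^2)$ rounds. We may take $k=\Theta((N\rho^2)^{1/2-1/d})$. The two designs together give the exponent $\gamma_m$. ∎

## Appendix G: Proof of Lemma 8

Let $b_i$ be the center of $B_i$ and $r_i=\|p-b_i\|$. Define $\Psi(p)=\|p\|^2/2$ if every $r_i\ge2\rho$, and
$$\Psi(p)=\frac{\|p\|^2-r_i^2}2+[r_i-\rho]_+^2+\rho^2\quad\text{if }r_i\le2\rho.$$
Values and gradients agree at $r_i=2\rho$, and the first term is affine. So $\Psi$ is convex, has $2$-Lipschitz gradient, and is affine on each $B_i$.

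Subtract from $G_i$ its tangent plane at $b_i$, which leaves $D_{G_i}$ unchanged. Let $\chi$ be a fixed smooth function that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. For $r_i\le3\rho$ we have $|G_i|\le9\rho^2/2$ and $\|\nabla G_i\|\le3\rho$. Hence $\chi(r_i/\rho)G_i$ has $C$-Lipschitz gradient for a constant $C\ge1$. Put
$$G=\frac13\Big(\Psi+\frac1C\sum_i\chi(r_i/\rho)\,G_i\Big),\qquad c=\frac1{3C}.$$

The terms of the sum have disjoint supports. Where $r_i<2\rho$, both parts of $G$ are convex. Elsewhere, $\Psi$ has identity Hessian and the second part has Hessian of norm at most one. Thus $G$ has a Lipschitz gradient, and its Hessian lies between $0$ and the identity almost everywhere. So $G$ is a potential, and $G-cG_i$ is affine on $B_i$.

Let $q\in B_i$. If $r_i\le2\rho$, then
$$D_G(q,p)=\tfrac13D_\Psi(q,p)+cD_{G_i}(q,p)\ge cD_{G_i}(q,p).$$
If $r_i=2\rho$, then $\|\nabla\Psi(p)-\nabla\Psi(q)\|=2\rho$, and (3) applied to $\Psi/2$ gives $D_\Psi(q,p)\ge\rho^2$. By convexity, $D_G(q,\cdot)$ is nondecreasing along rays from $q$. Therefore $D_G(q,p)\ge\rho^2/3\ge c\rho^2$ whenever $r_i\ge2\rho$. ∎
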